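# Sharp exponents for the Gaussian approximation of local suprema of kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a centered kernel density estimator for i.i.d. data in $\mathbb R^d$, on a window of the size of the bandwidth $b_n$ around a point where the density is continuous and positive. We compare its supremum norm, in the stop-loss distance, with that of the Gaussian field having the same covariance. For symmetric, compactly supported, $\alpha$-Hölder kernels the error is at most $(nb_n^d)^{-\kappa}$ up to logarithms, where $\kappa=\min\{1,\frac12+\alpha/\min(d,4-2\alpha)\}$. Examples show that no larger exponent holds for all such kernels and windows. At a single point the exponent is always 1.

## 1 Introduction and results

Nishiyama (1997) proved that a kernel density estimator, localized at the scale of its bandwidth, converges weakly as a random field. He proposed to base confidence bands on the limit. Any Hölder exponent of the kernel suffices, and the other assumptions are those needed at a single point. This note asks how accurate the Gaussian approximation of the supremum can be. At that level a window and a point behave differently.

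Write $N=nb_n^d$. At a single point there are Edgeworth expansions (Hall, 1991), and the term of order $N^{-1/2}$ cancels in two-sided problems. For the whole field, the couplings of Rio (1994) were improved by Cattaneo and Yu (2024) to $N^{-1/\max(d,2)}$ for Lipschitz kernels. For the supremum, Chernozhukov, Chetverikov and Kato (2014) obtained $N^{-1/6}$. The recent theorems for arbitrary covariances of Chernozhukov, Chetverikov, Kato and Koike (2026) and He and Cheng (2026) give $N^{-1/2}$ after discretization. These rates hold up to logarithms and in other distances than ours; none gives more than $N^{-1/2}$ for ours. The expansions of Koike (2024) use Stein kernels and nondegenerate covariances, which our setting does not supply.

Let $X_1,X_2,\dots$ be i.i.d. with Lebesgue density $f$ on $\mathbb R^d$. Fix $x_0\in\mathbb R^d$ and $\alpha\in(0,1]$.

**Condition 1 (kernel)** *$K$ is even, compactly supported and $\alpha$-Hölder continuous, and $\int K=1$.*

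**Condition 2 (sampling)** *$f$ is continuous at $x_0$, $f(x_0)>0$, $b_n\to0$ and $N\to\infty$.*

Condition 1 is Nishiyama's smooth kernel condition. With $Y_i=(X_i-x_0)/b_n$, his local field is
$$Z^n(u)=Z^n_K(u)=N^{-1/2}\sum_{i=1}^n\{K(Y_i-u)-EK(Y_i-u)\}.$$
Let $G^n=G^n_K$ be the continuous centered Gaussian field with the same covariance. For a nonempty bounded $U\subset\mathbb R^d$ put $\|z\|=\sup_{u\in U}|z(u)|$. We study the stop-loss distance
$$\Delta_n=\sup_{t\ge0}\big|E(\|Z^n\|-t)_+-E(\|G^n\|-t)_+\big|.$$
Up to a constant, it bounds $|Eg(\|Z^n\|)-Eg(\|G^n\|)|$ whenever $g$ is the integral of a function of bounded variation. Define
$$d_*=\min(d,\,4-2\alpha),\qquad \kappa=\min\Big\{1,\ \frac12+\frac{\alpha}{d_*}\Big\}.$$

**Theorem 1** *Assume Conditions 1 and 2. There are constants $c,C>0$ such that, for all large $n$:*

(i) *$\Delta_n\le N^{-\kappa}(\log N)^C$;*

(ii) *if $U$ is a single point, then $cN^{-1}(\log N)^{-3/2}\le\Delta_n\le N^{-1}(\log N)^C$.*

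Part (ii) shows that the exponent in (i) is optimal when $\kappa=1$. The next theorem covers all other cases.

**Theorem 2** *Assume Condition 2, let $\kappa<1$, and let $U$ be the closed unit ball. There is a nonnegative kernel satisfying Condition 1, depending on $f$ and $\{b_n\}$, such that for infinitely many $n$*
$$E\|Z^n\|-E\|G^n\|\ge N^{-\kappa}(\log N)^{-9}$$
*and*
$$\sup_{t\ge0}\big\{P(\|G^n\|\le t)-P(\|Z^n\|\le t)\big\}\ge N^{-\kappa}(\log N)^{-10}.$$

The optimal exponents are thus as follows.

| $d$ | $\kappa$ |
|---|---|
| $1$ | $\min(1,\frac12+\alpha)$ |
| $2$ | $(1+\alpha)/2$ |
| $3$ | $\frac12+\frac\alpha3$ if $\alpha\le\frac12$, and $1/(2-\alpha)$ otherwise |
| $\ge4$ | $1/(2-\alpha)$ |

Every kernel in Condition 1 beats $N^{-1/2}$ by a power of $N$. Lipschitz kernels, such as the Epanechnikov kernel, attain the pointwise exponent in every dimension. For $\alpha<1$ and $d\ge2$ a window can cost a power of $N$, but the cost stops growing at dimension four.

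## 2 Proofs

The main tool is a comparison inequality. It says that non-normality changes a symmetrized expected maximum by no more than a small Gaussian perturbation does. Write $F(z)=\max_{j\le p}z_j$ for $z\in\mathbb R^p$. The letters $\varepsilon$ and $g$, with or without indices, denote independent random signs and standard normal variables.

**Theorem 3** *There are universal constants $C,Q_0$ with the following property. Let $\xi_1,\dots,\xi_n$ be i.i.d. in $[-B,B]^p$, let $S=\sum_i(\xi_i-E\xi_i)$, and let $G$ be centered Gaussian with the covariance of $S$. Let $V$ be an independent, nonsingular, centered Gaussian vector such that*
$$(\xi_{1j}-\xi_{1k})^2\le E(V_j-V_k)^2\quad\text{a.s., for all }j,k.$$
*If $Q\ge\max\{Q_0,\,p,\,nP(\xi_1\ne0)\}$, then for every $x\in\mathbb R^p$,*
$$|EF(x+\varepsilon S)-EF(x+G)|\le EF\big(x+G+(\log Q)^CV\big)-EF(x+G)+B/Q.$$

We prove this last. Throughout we use the identity behind the Sudakov–Fernique inequality (see Chatterjee, 2005). If $X$ has an independent nonsingular Gaussian summand, then $EF(x+X)$ is smooth in $x$. For $j\ne k$, the *tie density*
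$$\pi_{jk}=-\partial_j\partial_kEF(x+X)\ge0$$
is the density at zero of the difference of coordinates $j$ and $k$, on the event that they are the two largest. Since $F(z+c\mathbf 1)=F(z)+c$,
$$\sum_{j,k}a_ja'_k\,\partial_j\partial_kEF(x+X)=\sum_{j<k}\pi_{jk}(a_j-a_k)(a'_j-a'_k).\tag{1}$$
Put $\Gamma[j,k]=\Gamma_{jj}+\Gamma_{kk}-2\Gamma_{jk}$. By (1), moving the Gaussian covariance in the direction $\Gamma$ changes $EF$ at the rate $\frac12\sum_{j<k}\pi_{jk}\Gamma[j,k]$.

*Proof of Theorem 1.* Let $n$ be large and $L=\log N$. Constants may change from line to line and do not depend on $n$ or $t$. On any fixed bounded set, $n$ times the density of $Y_1$ lies between $Nf(x_0)/2$ and $2Nf(x_0)$.

[Reduction to a Gaussian problem.] Round the points of $U$ to the lattice $N^{-3/\alpha}\mathbb Z^d$, obtaining a set $U'$ of at most $N^C$ points. Both suprema change by $O(N^{-5/2})$ in mean, by the Hölder condition for $Z^n$ and Dudley's bound for $G^n$.

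Use the indices $j=(s_j,u_j)\in\{\pm1\}\times U'$, and one more index with $s_j=0$ and any $u_j\in U'$. Put
$$a_j=s_jK(\cdot-u_j),\qquad G_j=s_jG^n(u_j).$$
Let $x_j=t$ at the extra index and $x_j=0$ elsewhere. Then $F(x\pm G)=t+(\max_{U'}|G^n|-t)_+$, and likewise for $Z^n$.

Apply Theorem 3 with $\xi_{ij}=a_j(Y_i)$ and $Q=N^C$, and divide by $\sqrt N$. It remains to bound
$$R=EF(x+G+\lambda V)-EF(x+G),\qquad\lambda=L^CN^{-1/2},$$
for some nonsingular $V$ with $E(V_j-V_k)^2\ge\|a_j-a_k\|_\infty^2$.

Fix $\omega>0$, to be specified. Let $\mathcal V$ be the nonempty compact convex set of covariance matrices $\Gamma$ such that
$$\Gamma_{jj}\le L^4,\qquad\omega^2+\Gamma[j,k]\ge\|a_j-a_k\|_\infty^2.$$
Give $V$ the covariance $\omega^2I+\Gamma$, where $\Gamma\in\mathcal V$ minimizes $R$. Let $\pi_{jk}$ be the tie densities of $x+G+\lambda V$.

The part $\omega^2I$ contributes at most $C\lambda\omega\sqrt L$ to $R$. The expected maximum is convex in the amplitude of the other part, which therefore contributes at most $\lambda^2\sum\pi_{jk}\Gamma[j,k]$. First-order optimality of $\Gamma$ now gives
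$$R\le C\lambda\omega\sqrt L+\lambda^2\sum_{j<k}\pi_{jk}\Gamma'[j,k]\qquad\forall\,\Gamma'\in\mathcal V.\tag{2}$$

[A constraint on the ties.] Let $\mathcal D$ be a fixed ball containing the supports of all $a_j$. For a function $a$ supported in $\mathcal D$,
$$\frac nN\operatorname{Var}a(Y_1)\ge\frac nNP(Y_1\notin\mathcal D)\,Ea(Y_1)^2\ge c\|a\|_2^2.$$
Hence $G$ has an independent summand $(\sqrt c\,\mathbb W(a_j))_j$, where $\mathbb W$ is white noise.

Let $J$ be the maximizing index of $x+G+\lambda V$. For any $v_j\in L^2$, Gaussian integration by parts and (1) give
$$\sum_{j<k}\pi_{jk}\langle v_j-v_k,a_j-a_k\rangle=c^{-1/2}E\,\mathbb W(v_J)\le C\sqrt L\max_j\|v_j\|_2.\tag{3}$$
The choice $v_j=s_j1_{\mathcal D}$ makes the inner product equal to $(s_j-s_k)^2$. Thus
$$\sum_{s_j\ne s_k}\pi_{jk}\le C\sqrt L.\tag{4}$$

Let $\sum'$ run over $j<k$ with $s_j=s_k$, and write $h_{jk}=u_j-u_k$. Define
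$$\mathcal Aa={\sum}'\pi_{jk}\{a(\cdot+h_{jk})+a(\cdot-h_{jk})-2a\}.$$
Take $v_j=-\mathcal Aa_j$ in (3). By translation invariance, the pairs of equal sign contribute exactly $\|\mathcal AK\|_2^2$. By (4), the other pairs contribute at least $-C\sqrt L\|\mathcal AK\|_2$. Therefore
$$\|\mathcal AK\|_2\le C\sqrt L,\qquad 2{\sum}'\pi_{jk}|h_{jk}|^2=\int|y|^2\mathcal AK(y)\,dy\le C\sqrt L.\tag{5}$$
The last inequality holds because $\mathcal AK$ is supported in a fixed ball.

[A random walk.] The operator $\mathcal A$ generates a symmetric random walk on the lattice. Let $P_\tau$ be its semigroup and $q_\tau$ its law at time $\tau$, started at zero.

By (5), $q_\tau$ has second moment at most $C\tau\sqrt L$. Hence $\|K-P_\tau K\|_\infty\le C(\tau\sqrt L)^{\alpha/2}$. Also $\|K-P_\tau K\|_2\le C\tau\sqrt L$, and a function with bounded $\alpha$-Hölder constant satisfies $\|a\|_2^2\ge c\|a\|_\infty^{2+d/\alpha}$. The better of the two resulting bounds is
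$$\|K-P_\tau K\|_\infty\le C\sqrt L\,\tau^\beta,\qquad\beta=\frac{2\alpha}{2\alpha+d_*},\quad\tau\le1.\tag{6}$$

We next use the entropy method for random walks (Erschler and Karlsson, 2010; Benjamini et al., 2015). The Hellinger distance
$$\varrho_\tau(h)=\big\|\sqrt{q_\tau(\cdot+h)}-\sqrt{q_\tau}\big\|_{\ell^2}$$
is nonincreasing in $\tau$. The second moment bound shows that the entropy of $q_\tau$ is at most $CL$ for $\tau\le1$. The jumps are bounded, so the entropy can be differentiated term by term. Its derivative is
$${\sum}'\pi_{jk}\sum_z\{q_\tau(z+h_{jk})-q_\tau(z)\}\log\frac{q_\tau(z+h_{jk})}{q_\tau(z)}\ \ge\ 4{\sum}'\pi_{jk}\varrho_\tau(h_{jk})^2.$$
Integration gives
$${\sum}'\pi_{jk}\varrho_\tau(h_{jk})^2\le CL/\tau,\qquad\tau\le1.\tag{7}$$

Choose a power of two $\tau_0\asymp N^{-1/2-\alpha/d_*}$, so that $\tau_0^{1-\beta}\asymp N^{-1/2}$. With $\tau$ running over $\tau_0,2\tau_0,4\tau_0,\dots,1$,
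$$K=(K-P_{\tau_0}K)+\sum_{\tau<1}P_\tau(K-P_\tau K)+P_1K.$$
For lattice vectors $h$ we have $\|P_\tau a(\cdot+h)-P_\tau a\|_\infty\le2\varrho_\tau(h)\|a\|_\infty$. So (6) and the Cauchy–Schwarz inequality yield
$$\|K(\cdot+h)-K\|_\infty^2\le L^3\Big\{\tau_0^{2\beta}+\sum_\tau\tau^{2\beta}\varrho_\tau(h)^2\Big\}.$$

Take $\omega^2=L^3\tau_0^{2\beta}$, a value which does not depend on the $\pi_{jk}$. Let $\Gamma'$ be the Gram matrix of the vectors
$$L^{3/2}\Big(s_j,\ \big(\tau^\beta\sqrt{q_\tau(\cdot-u_j)}\big)_\tau\Big).$$
The preceding inequality shows that $\Gamma'\in\mathcal V$; pairs of different sign are separated by the first component. By (2), (4) and (7),
$$R\le L^C\big(N^{-1/2}\tau_0^\beta+N^{-1}+N^{-1}\tau_0^{2\beta-1}\big)\le L^C(\tau_0+N^{-1}).$$
This proves (i).

[A single point.] Now there are no pairs of equal sign. Taking $\omega=N^{-1/2}$ and $\Gamma'_{jk}=Ls_js_k$ in (2), and using (4), gives the upper bound in (ii).

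Additivity of cumulants gives $EZ^n(u)^4-EG^n(u)^4\sim N^{-1}f(x_0)\int K^4$. Insert the identity $z^4=12\int_0^\infty t^2(|z|-t)_+\,dt$. By Bernstein's inequality, the range $t>C\sqrt L$ contributes $o(1/N)$. Hence $\Delta_nL^{3/2}\ge c/N$. □

*Proof of Theorem 2.* Note that $\alpha<1$, and that $\alpha<1/2$ if $d=1$. We add sparse bumps to a smooth kernel. They have little effect on the Gaussian field, but single observations turn them into spikes near the maximizer.

[The perturbation.] Fix a smooth kernel $K_0$ satisfying Condition 1 and an open ball $O$ disjoint from $-O$. Put
$$\delta=N^{-1/d_*}L^{-9},\qquad\rho=L^4\delta,\qquad m=\lceil(N\delta^dL^2)^{-1}\rceil,\qquad\sigma=\delta^\alpha N^{-1/2}=N^{-\kappa}L^{-9\alpha}.$$
Then $Nm\delta^d\sim L^{-2}$, $m\rho^d\to0$ and $\rho^2=o(\sigma)$. If $d=1$, then also $\rho=o(\sigma)$.

For large $n$, the ball $O$ contains $2m$ disjoint balls of radius $2\rho$, with centers $y_i$. Let $\varphi$ be smooth and even, with $1_{\{|y|\le1\}}\le\varphi\le1_{\{|y|\le2\}}$. Define
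$$H(y)=\delta^\alpha\sum_{i=1}^{2m}(-1)^i\Big\{\varphi\Big(\frac{y-y_i}\delta\Big)+\varphi\Big(\frac{y+y_i}\delta\Big)\Big\}.$$
This function is smooth and even, has integral zero, and has an $\alpha$-Hölder constant depending only on $\varphi$. Since $\|H\|_2\le C\sigma/L$, Dudley's bound gives $E\|G^n_H\|\le C\sigma L^{-1/2}$. Thus
$$E\|G^n_{K_0+H}\|\le E\|G^n_{K_0}\|+o(\sigma).\tag{8}$$
The centering term in $Z^n_H$ is at most $C\sqrt N\|H\|_1\le C\sigma L^{-2}$.

[Spikes occur everywhere.] We claim that the following holds with probability at least $1-e^{-cL^2}$. For every $u^*\in U$ and every sign $s$, there is $u\in U$ with
$$|u-u^*|\le\rho,\qquad sZ^n_H(u)\ge\sigma/2.$$
If $d\ge2$ and $|u^*|=1$, one can also take $|u|=1$.

To see this, cover $U$ by at most $N^C$ balls of radius $\rho/2$ centered in $U$. If $d\ge2$, cover the unit sphere in the same way. Each ball contains at least $cL^4$ points of $U$, respectively of the sphere, at mutual distances greater than $4\delta$. For these points $u$, the supports of $H(\cdot-u)$ are disjoint.

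Consider the event that such a support contains exactly one observation $Y_i$, and that $H(Y_i-u)=s\delta^\alpha$. It implies $sZ^n_H(u)\ge\sigma/2$. With a Poisson$(n)$ sample size these events are independent, and each has probability at least $cL^{-2}$. They all fail with probability at most $e^{-cL^2}$.

On a region of probability at most $1/2$, the law of the sample of size $n$ has a universally bounded density with respect to that of the Poisson sample. A union bound proves the claim.

[The gain.] Let $M_n$ be the $C^2(U)$ norm of $Z^n_{K_0}$. Sobolev's inequality gives $EM_n^2=O(1)$. Choose $u^*$ and $s$ with $sZ^n_{K_0}(u^*)=\|Z^n_{K_0}\|$. The gradient at $u^*$ vanishes if $|u^*|<1$, and is normal to the sphere otherwise. For $d\ge2$, the point $u$ of the claim therefore satisfies
$$sZ^n_{K_0}(u)\ge\|Z^n_{K_0}\|-CM_n\rho^2.$$
For $d=1$ the same holds with $\rho$ in place of $\rho^2$. The exceptional event is negligible by the Cauchy–Schwarz inequality, so
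$$E\|Z^n_{K_0+H}\|\ge E\|Z^n_{K_0}\|+\sigma/2-o(\sigma).$$
Theorem 1 with exponent $\alpha=1$ gives $E\|Z^n_{K_0}\|-E\|G^n_{K_0}\|=o(\sigma)$. Together with (8), this shows that
$$E\|Z^n_{K_0+H}\|-E\|G^n_{K_0+H}\|\ge\sigma/3\quad\text{for all large }n.\tag{9}$$

[One kernel for infinitely many $n$.] Start with a smooth $K_0\ge0$ which is bounded away from zero on disjoint balls $\pm O_1,\pm O_2,\dots$. Put $K_r=K_{r-1}+H_r$, where $H_r$ is the above perturbation on $\pm O_r$, built at a sample size $n_r$. Write $\sigma_r$ for the corresponding $\sigma$.

Choose $n_r>n_{r-1}$ so large that $K_r\ge0$, that (9) holds for $K_r$ at $n_r$, and that
$$E\|Z^{n_l}_{H_r}\|+E\|G^{n_l}_{H_r}\|\le2^{-r}\sigma_l/12\qquad\forall\,l<r.$$
This is possible because the left side tends to zero as $n_r\to\infty$. The $H_r$ have disjoint supports and uniformly bounded Hölder constants. Hence $K=\lim K_r$ satisfies Condition 1.

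At $n=n_r$ we have $E\|Z^n_K\|-E\|G^n_K\|\ge\sigma_r/4$. Since $\alpha<1$, this gives the first assertion. The same difference equals
$$\int_0^\infty\{P(\|G^n\|\le t)-P(\|Z^n\|\le t)\}\,dt.$$
The range $t>L$ contributes at most $E(\|Z^n\|-L)_+=o(N^{-2})$, by Bernstein's inequality on $U'$. The second assertion follows. □

It remains to prove Theorem 3. Log-concavity of face weights, and the absorption of a Taylor error by a term of fixed sign, also appear at first order in Chernozhukov et al. (2026) and He and Cheng (2026). Here the absorbing term comes from $V$.

From now on constants are universal unless indicated, and $\phi$, $\gamma$ and $W$ denote the standard Gaussian density, measure and vector. We often use
$$u\log^C(M/u)\le C'(u+u_0)\log^C(M/u_0),\qquad u,u_0\in(0,1],\ M\ge3.\tag{10}$$
The first lemma is a relative estimate in the spirit of Nazarov (2003).

**Lemma 4** *Let $A\subset\mathbb R^m$ be a polyhedron of codimension at most 2, defined in its affine hull by at most $p$ inequalities. Put*
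$$w(z)=w_A(z)=\int_A\phi(y-z)\,dy,\qquad\ell=\log\frac{3pm}{w(0)},$$
*with Lebesgue measure on the hull. Let $\mu$ be the law on $A$ with density $\phi/w(0)$, mean $\bar y$ and covariance $\Sigma$.*

(a) *$\Sigma\preceq I$ and $|\bar y|^2+\operatorname{tr}(I-\Sigma)\le C\ell^4$.*

(b) *If $\psi$ is bounded and Lipschitz, with $E\psi(g)=Eg\psi(g)=0$, then $\sum_i|\int\psi(y_i)\,d\mu|\le C_\psi\ell^4$.*

(c) *If $A$ has codimension 1 and $|c_i|\le1$, then $|\sum_{i\ne i'}c_ic_{i'}\partial_i^2\partial_{i'}^2w(0)|\le C\ell^Cw(0)$.*

*Proof.* (a) The bound $\Sigma\preceq I$ is the variance inequality of Brascamp and Lieb (1976). The hull lies within distance $\sqrt{2\ell}$ of the origin, and $A$ has Gaussian measure at least $w(0)$ inside it. So we may assume codimension zero.

Put $A_0=A-\bar y$. Jensen's inequality gives $|\bar y|^2\le2\ell$ and $\gamma(A_0)\ge\gamma(A)\ge e^{-\ell}$. Under $\mu$, the distance to any facet hyperplane has density at most $e^\ell$, and hence mean at least $e^{-\ell}/2$. Thus $A_0$ contains the centered ball of that radius.

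The function $\tau\mapsto\log\gamma(\bar y+\tau A_0)$ is concave and nonpositive, with derivative $\operatorname{tr}(I-\Sigma)$ at $\tau=1$. By the Cauchy–Schwarz inequality, $\gamma(\bar y+\tau A_0)\ge e^{-|\bar y|^2}\gamma(\tau A_0)^2$. It therefore suffices to show that
$$\gamma\big((1-\tfrac1{8\ell})A_0\big)\ge e^{-C\ell^3}.\tag{11}$$

Let $\Pi$ be the nearest point map onto $A_0$. Let $\nu(z)$ be the codimension of the smallest face containing $\Pi z$. For $z=\sqrt s\,W$ put $h(s)=E|z-\Pi z|^2$. Since $\operatorname{div}(z-\Pi z)=\nu(z)$ almost everywhere,
$$h'(s)=E\nu(z)=s^{-1/2}E\langle z-\Pi z,W\rangle.$$

When $\nu(z)=k$, the vector $z-\Pi z$ lies in one of at most $p^k$ fixed subspaces of dimension $k$. Use $Ee^{\chi_k^2/4}=2^{k/2}$ and a union bound over $k$ and the subspaces. The projection of $W$ onto the selected subspace then has expected squared norm at most $C\ell E\nu(z)+C$. For $s\ge1$ we get $h'^2\le Ch(\ell h'+1)$, and so $h'\le C\ell(h+1)$.

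Gaussian concentration gives $h(1)\le C\ell$. At $s=1+1/\ell$ we thus have $h\le C\ell$ and $h'\le C\ell^2$. Let $\Pi_1,\nu_1$ refer to the set $s^{-1/2}A_0\subset(1-\frac1{4\ell})A_0$. By Markov's inequality,
$$\Omega=\{z:|z-\Pi_1z|^2\le C\ell,\ \nu_1(z)\le C\ell^2\}$$
has $\gamma(\Omega)\ge1/2$.

For $0<\theta<1$, the map $z\mapsto\Pi_1z+\theta(z-\Pi_1z)$ is injective, has Jacobian $\theta^{\nu_1(z)}$, and does not increase $|z|$. With $\theta=e^{-C\ell}$ it sends $\Omega$ into $(1-\frac1{8\ell})A_0$, because of the ball contained in $A_0$. This proves (11).

(b) The $i$-th marginal of $\mu$ is a point mass or has a log-concave density relative to $N(0,1)$. It is therefore the law of $T(g)$ for a Lipschitz $T$ with $0\le T'\le1$ (Caffarelli, 2000). The Gaussian Poincaré inequalities in $L^2$ and $L^1$ give $\Sigma_{ii}\le ET'(g)$ and
$$E|T(g)-g-\bar y_i|\le CE(1-T'(g))\le C(1-\Sigma_{ii}).$$
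Also $|E\psi(g+\bar y_i)|\le C_\psi\bar y_i^2$. Sum over $i$ and use (a).

(c) We have $\nabla^2w(0)=w(0)(\Sigma-I+\bar y\bar y^\top)$. By (a), its trace norm is at most $C\ell^4w(0)$.

Define $\tilde w$ like $w$, but with Gaussian covariance $I/2$. Then $\tilde w\le1$ and $w(z)=E\tilde w(z+W/\sqrt2)$. By scaling, translation and (10), the trace norm of $\nabla^2\tilde w(z)$ is at most $C\ell^4(\tilde w(z)+w(0))$.

Put one or two further derivatives on the convolving Gaussian density. This produces Hermite polynomials in $\langle v,W\rangle$ or $W_i$. The events $|\langle v,W\rangle|>C\sqrt\ell$ and $\max_i|W_i|>C\sqrt\ell$ contribute at most $C\ell^4w(0)$. Writing $\mathcal L_M=\sum M_{ii'}\partial_i\partial_{i'}$, we obtain
$$|\partial_v\mathcal L_Mw(0)|+|\partial_v^2\mathcal L_Mw(0)|+\sum_i|\partial_i^4w(0)|\le C\ell^Cw(0)\tag{12}$$
for unit vectors $v$ and symmetric $M$ of operator norm at most 1. This holds also in codimension 2.

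By (12), it remains to bound $\mathcal L_M^2w(0)$ for $M=\operatorname{diag}(c_i)$. Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalues at least $1/2$, and put $M'=PMP$. Since $I-P$ has rank at most $C\ell^4$, the matrix $M-M'$ has trace norm at most $C\ell^4$. So (12) controls
$$\mathcal L_M^2-\mathcal L_{M'}^2=\mathcal L_{M-M'}\mathcal L_{M+M'}.$$

Let $A_r$ be the facets of $A$, with outer unit normals $n_r$ in the hull of $A$. Let $d_r$ be the distance from $\bar y$ to the hull of $A_r$. The range of $M'$ is parallel to $A$. Two applications of the divergence theorem give
$$\mathcal L_{M'}w=-\sum_r\partial_{M'n_r}w_{A_r},\qquad\sum_rd_rw_{A_r}(0)=(\dim A-\operatorname{tr}\Sigma)\,w(0).$$
The standard deviation of a nonnegative log-concave variable is at most a constant times its mean. Therefore
$$|M'n_r|\le|Pn_r|\le(2n_r^\top\Sigma n_r)^{1/2}\le Cd_r.$$
Apply (12) to each facet, and then (10) with $u_0=w(0)/p$:
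$$|\mathcal L_{M'}^2w(0)|\le C\ell^C\sum_r\min(1,d_r)\{w_{A_r}(0)+w(0)/p\}\le C\ell^Cw(0).\qquad\square$$

We now work in the setting of Theorem 3, with $B=1$ and $L=\log Q$. Call $a\in\mathbb R^p$ *admissible* if $|a_j|\le C$ and $(a_j-a_k)^2\le CE(V_j-V_k)^2$. Write $X\approx X'$ if, with $V$ independent,
$$EF(x+X)\le EF(x+X'+L^CV)+L^CQ^{-2}\qquad\forall\,x,$$
and the same holds with $X$ and $X'$ exchanged. This relation is preserved by mixing and by adding an independent vector. It is also preserved along a chain of $L^C$ steps with uniform constants.

For $|\theta|\le1/2$, define $\zeta(\theta)$ by
$$P(\zeta=\pm12)=2c_0(1\mp\theta),\qquad P(\zeta=\pm24)=c_0(1\pm\theta),\qquad P(\zeta=0)=1-6c_0,$$
where $c_0=1/(48\cdot12^3)$. Its first three moments are $0$, $1/48$ and $\theta/4$.

**Lemma 5** *Let $X$ be an integrable random vector and let $a_1,\dots,a_m$ be admissible random vectors. The number $m$ may be random, with $Em^2\le Q^C$. Take i.i.d. multipliers independent of all these.*

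(i) *If $\eta$ has a fixed bounded symmetric law with variance $s_\eta^2$, then $X+\sum\eta_ia_i\approx X+s_\eta\sum g_ia_i$. The constants may depend on this law.*

(ii) *$\varepsilon\sum\{g_i/4+\zeta_i(\tfrac12)\}a_i\approx\sum\{g_i/4+\zeta_i(0)\}a_i$.*

*Proof.* Condition on $X$ and the $a_i$. The trivial bound $Cm$ handles the event $m>Q^{C'}$ for large $C'$. So assume that $X=0$, that the $a_i$ are deterministic, and that $m\le Q^C$.

Consider $\Xi(W)=F(y+\sum_{i\in I}W_ia_i)$ for $I\subset\{1,\dots,m\}$. Put $e^{jk}=(a_{ij}-a_{ik})_{i\in I}$. Let $A_{jk}$ be the set of $W$ at which $j$ and $k$ both attain the maximum. For almost every $y$, the distributional Hessian is
$$\nabla^2\Xi=\sum_{j<k}\frac{e^{jk}\otimes e^{jk}}{|e^{jk}|}\times(\text{surface measure on }A_{jk}).\tag{13}$$
Here only pairs with $e^{jk}\ne0$ and $A_{jk}$ of codimension 1 are included.

Below, $y$ and $I$ are random, and $y$ contains an independent summand $\sqrt v\,V$ with $v>0$. Write $\Phi$ for the total expectation of $\Xi$, and $\ell_{jk}$ for the value of $\ell$ belonging to $A_{jk}$. By the coarea formula, the expectation of $w_{A_{jk}}(0)/|e^{jk}|$ is at most the tie density $\pi_{jk}$. Admissibility, (1), and (10) with $u_0=Q^{-4}$ therefore give
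$$E\sum_{j<k}\frac{|e^{jk}|_\infty^2}{|e^{jk}|}\,\ell_{jk}^C\,w_{A_{jk}}(0)\le L^C(\partial_v\Phi+Q^{-2}).\tag{14}$$

(i) Let $s_\eta=1$. We use a randomized Lindeberg interpolation, as in Deng and Zhang (2020). Put each $i$ in $I$ independently with probability $s$. Use Gaussian multipliers on $I$ and $\eta_i$ elsewhere. This defines $\Phi(s,v)$.

Let $\psi(t)=\{E(g-t)_+-E(\eta-t)_+\}/\phi(t)$. It is even, and $E\psi(g)=0$ because the variances agree. It is bounded and Lipschitz, being equal to $\int_0^\infty re^{-|t|r-r^2/2}dr$ for large $|t|$.

For convex Lipschitz $h$ we have $Eh(g)-Eh(\eta)=\int\psi\phi\,dh'$. Hence
$$\partial_s\Phi=s^{-1}E\sum_{i\in I}\int\psi(W_i)\phi(W)\,\partial_i^2\Xi(dW).$$
By (13), Lemma 4(b) and (14), there is $\Lambda=L^C$ such that
$$|\partial_s\Phi|\le\Lambda s^{-1}(\partial_v\Phi+Q^{-2}).$$

Integrate over $s\in[s_0,1]$, with $s_0=Q^{-C}$, along the two paths $v=1+\Lambda\log(s/s_0)$ and $v=1+\Lambda\log(1/s)$. The function $\Phi$ is nondecreasing in $v$, and $|\Phi(s_0,v)-\Phi(0,v)|\le Cms_0$. The two paths thus give the two required inequalities.

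(ii) Put
$$\Phi(\theta,v)=EF\Big(x+\varepsilon\sum\{g_i/4+\zeta_i(\theta)\}a_i+\sqrt v\,V\Big).$$
This is even in $\theta$. Write each multiplier as $W_i/5+\chi_i$, where $\chi_i$ has the law of $3g/20+\zeta(\theta)$.

The density $q_\theta$ of $\chi_i$ is affine in $\theta$. The first two moments of $\zeta(\theta)$ are constant, so $\partial_\theta q_\theta=k'''$. Here $k$ is the convolution of the density of $3g/20$ with a bounded function supported in $[-24,24]$. The atoms at $\pm24$ ensure that $|k|\le Cq_\theta$.

Integration by parts gives
$$\partial_\theta^2\Phi=E\sum_{i\ne i'}\frac{k(\chi_i)k(\chi_{i'})}{q_\theta(\chi_i)q_\theta(\chi_{i'})}\,\partial_{\chi_i}^3\partial_{\chi_{i'}}^3E_W\Xi,$$
where $\Xi$ is formed with the vectors $\varepsilon a_i/5$. Differentiation in $\chi_i$ is five times differentiation in the mean of $W_i$.

Apply (13) to one derivative in each of $i$ and $i'$. Bound the remaining four derivatives by Lemma 4(c), with $c_i$ proportional to $e_i^{jk}k(\chi_i)/q_\theta(\chi_i)$. By (14), for some $\Lambda=L^C$,
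$$|\partial_\theta^2\Phi|\le2\Lambda(\partial_v\Phi+Q^{-2}).$$

Run a Brownian motion $\theta_t$ from 0 until it hits $\pm1/2$, or until time $T=CL$. Up to that time, Itô's formula shows that
$$\Phi(\theta_t,1+\Lambda t)+\Lambda tQ^{-2}\qquad\text{and}\qquad\Phi(\theta_t,1+\Lambda(T-t))-\Lambda tQ^{-2}$$
are a submartingale and a supermartingale, respectively. Failure to hit by time $T$ costs at most $Cme^{-cT}\le Q^{-2}$. Optional stopping, evenness in $\theta$ and monotonicity in $v$ finish the proof. □

*Proof of Theorem 3.* We use at most $Q^Cn$ independent copies of $\xi_1$. Zero vectors can be discarded, so the condition on $m$ in Lemma 5 holds at every step.

[Matching three moments.] Third-moment matching is familiar from the wild bootstrap (Mammen, 1993). Let $\eta=\varepsilon'/4+\zeta(\frac12)$, so that $E\eta^2=1/12$ and $E\eta^3=1/8$. Let $\nu$ be the uniform law on the basis vectors of $\mathbb R^5$. Let $\nu'$ be the law of a random permutation of
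$$(\tfrac12,\ \tfrac12,\ 2\eta,\ -\eta,\ -\eta).$$
Both laws are exchangeable. Under both, $\sum c_r=1$ and $E\sum c_r^2=E\sum c_r^3=1$. Their moments of order at most three therefore agree.

We claim that replacing $\nu$ by $\nu'$, as the law of i.i.d. coefficient vectors in $\sum_i\sum_{r=1}^5c_{ir}\xi_{ir}$, preserves $\approx$. Here the $\xi_{ir}$ are independent copies of $\xi_1$.

Call it a *move* to pass from one finitely supported law to another by adding a multiple of
$$\delta_{z-2h}-4\delta_{z-h}+6\delta_z-4\delta_{z+h}+\delta_{z+2h}.\tag{15}$$
A move exchanges a mixture component $z+\varepsilon h$ with $z+\eta'h$, where $\eta'\in\{0,\pm2\}$ is symmetric with variance 1. Condition on the $\xi_{ir}$, on which blocks use that component, and on the other coefficients. Two applications of Lemma 5(i) show that a move preserves $\approx$. It suffices to connect $\nu$ and $\nu'$ by finitely many moves.

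Both laws live on an affine lattice in the hyperplane $\sum c_r=1$. A function on that lattice which is annihilated by all the measures (15) is a polynomial of degree at most three. By linear duality, $\nu'-\nu$ is a finite combination of such measures. Let $\mathcal E$ be the finite set of points involved.

Given two support points $y,z$, a small move adds $(y+z)/2$ and $(3y-z)/2$ to the support and removes nothing. Repeating this gives $2y-z$, and $y+y'-z$ for any third support point $y'$. Every difference of two basis vectors is a difference of two points of $\operatorname{supp}\nu$. The same is true for $\nu'$, as the value $\eta=-1/4$ shows. Hence every dyadic rational point of the hyperplane can be reached from either support.

For each law, choose a sequence of small moves reaching $\mathcal E$ and the support of the other law. Apply to each law its own sequence, followed by the other sequence with small weights. The two resulting laws have the same finite support. Their difference is a combination of measures (15) carried by that support. Following the segment between them in small steps proves the claim.

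[Centering the multipliers.] Let $S_{n'}$ denote a centered sum of $n'$ copies of $\xi_1$. Let $D$, with any indices, denote independent copies of $2\xi_1-\xi_2-\xi_3$. The claim says that
$$S_{n'}\approx\tfrac12S_{2n'}+\sum_{i\le n'}\eta_iD_i,$$
with independent terms on the right. Iterating $k=\lceil CL\rceil$ times gives
$$S\approx2^{-k}S_{2^kn}+\sum_{l<k}2^{-l}\sum_{i\le2^ln}\eta_{li}D_{li}.$$
The first term has expected norm at most $(pQ2^{-k})^{1/2}$ and can be dropped.

The same argument applies to $-\xi_1$, so we may multiply both sides by $\varepsilon$. Lemma 5(i) replaces the signs inside the $\eta_{li}$ by normal variables. Lemma 5(ii) then removes the skewness, and Lemma 5(i) yields
$$\varepsilon S\approx12^{-1/2}\sum_{l<k}2^{-l}\sum_{i\le2^ln}\varepsilon_{li}D_{li}.\tag{16}$$

[Passing to the Gaussian vector.] The vector $\varepsilon_1D$ has the same law as $\varepsilon_1(D+D')/2+\varepsilon_2(D-D')/2$. With normal multipliers in place of the signs, the latter has the law of $(g_1D+g_2D')/\sqrt2$. Lemma 5(i) thus gives
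$$\sum_{i\le n'}\varepsilon_iD_i\approx2^{-1/2}\sum_{i\le2n'}\varepsilon_iD_i.$$
Apply this $k$ times to each inner sum in (16), and then replace the signs by normal variables. The result is conditionally Gaussian. Its covariance $\hat\Sigma$ has mean $(1-2^{-k})\operatorname{Cov}S$, and each entry has variance at most $CQ2^{-k}$.

In operator norm, $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|\le\|\Sigma_1-\Sigma_2\|^{1/2}$. If the constant in $k$ is large enough, our vector can therefore be coupled with $G$ at mean distance at most $Q^{-2}$. We have used $O(L^2)$ steps, so $\varepsilon S\approx G$.

[Conclusion.] Put $R(X,\lambda)=EF(x+X+\lambda V)$, which is even and convex in $\lambda$. Let $\lambda=L^C$ and $e=L^CQ^{-2}$ be the constants in the relation $\varepsilon S\approx G$. Then $R(\varepsilon S,0)\le R(G,\lambda)+e$, which is one of the required inequalities. For the other,
$$\begin{aligned}R(G,0)&\le R(\varepsilon S,\lambda)+e\\&\le\tfrac12R(\varepsilon S,0)+\tfrac12R(\varepsilon S,2\lambda)+e\\&\le\tfrac12R(\varepsilon S,0)+\tfrac12R(G,\sqrt5\lambda)+\tfrac32e.\end{aligned}$$
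Hence $R(G,0)-R(\varepsilon S,0)\le R(G,\sqrt5\lambda)-R(G,0)+3e$, and $3e\le1/Q$ for $Q\ge Q_0$. □

## 3 Remark

We compared $Z^n$ with $G^n$ because continuity of $f$ gives no rate for the convergence of the covariances. If $f$ is constant near $x_0$, Nishiyama's limit field $Z$ has, on $U$ and for large $n$, the law of $G^n+b_n^{d/2}f(x_0)g$. If also $N\le n^{1/3}$, the added term is $O(1/N)$ in mean. The exponent $\kappa$ is then optimal for the limit field itself.

For coverage probabilities, Theorem 2 gives a lower bound at levels depending on $n$. A matching upper bound in the Kolmogorov distance is not proved here. The powers of $\log N$ have not been optimized.
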